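# A short proof of universal approximation with restricted weights, and a correction to a theorem of Chong

Claude

*Autonomous unpublished manuscript*

## Abstract

Chong (2020) states a quantitative form of the universal approximation theorem. It asserts that for every continuous non-polynomial activation function $\sigma$, a single layer of $\binom{n+d}{d}$ hidden units approximates every polynomial map of degree at most $d$ on a compact subset of $\mathbb R^n$ arbitrarily well, even under restrictions on the weights. **That theorem is false, so it cannot be proved at full strength.** We give counterexamples, and short proofs of the following corrected statements.

1. If the number of hidden units is not prescribed, approximation holds for every continuous non-polynomial $\sigma$. The last-layer weights can be arbitrarily small and, simultaneously, the first-layer weights can be arbitrarily large or frozen at random.
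2. For every such $\sigma$, polynomials of degree at most $d$ need only $\binom{n+d}{d}-1$ *distinct first-layer weight vectors*.
3. If $\sigma$ has a Taylor expansion of degree exactly $d$ at one point, then $\binom{n+d}{d}-1$ *hidden units* suffice. No smaller number works for all output dimensions.

## 1 Introduction and Overview

A class of neural networks has the *uniform approximation property* (UAP) if it approximates every continuous function uniformly on compact sets. For one hidden layer and a sigmoidal activation function, the UAP goes back to Cybenko (1989), among others. Leshno et al. (1993) showed that a continuous activation function $\sigma$ yields the UAP exactly when it is not a polynomial.

Chong (2020), cited below as [C], proposed a refinement. Let $X\subseteq\mathbb R^n$ be compact, let $d\ge2$, and let $\sigma$ be continuous and not a polynomial of degree less than $d$. The main theorem [C, Thm. 3.1] asserts that every polynomial map $f:X\to\mathbb R^m$ of degree at most $d$ is a uniform limit of networks with $\binom{n+d}{d}$ hidden units. It further asserts that these networks can be chosen so that:

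- **(i)** the non-bias weights in the last layer are smaller than any prescribed bound;
- **(ii)** the non-bias weight vectors in the first layer have norm greater than a positive constant depending only on $f$ and $\sigma$.

From this, [C] derives a bound of $\mathcal O(\varepsilon^{-n})$ units for every continuous $f$, and a version with random weights.

The assertion fails for the rectified linear unit (ReLU) and $f(x)=x^2$ on $[0,1]$. A network with $\binom32=3$ hidden units has at most four affine pieces, so its error is at least $1/128$. Assertions (i) and (ii) also fail with a fixed number of units, even for $\sigma=\cos$.

We therefore treat the weight restrictions and the unit count separately. The weight restrictions hold under the original hypothesis on $\sigma$ once the count is dropped. Our proof rests on one observation: averaging over the bias and then differentiating in a weight replaces $\sigma$ by a finite difference of $\sigma$, multiplied by an input coordinate. The count holds under a one-point regularity hypothesis, by a single interpolation identity. No result of [C] is used.

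**Outline:** Section 2 fixes notation and recalls classical facts. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 proves the positive results, and Section 6 records what remains undecided. The counterexamples are verified in Appendix A.

## 2 Preliminaries

### 2.1 Notation and Definitions

Throughout, $X\subseteq\mathbb R^n$ is non-empty and compact, $\sigma:\mathbb R\to\mathbb R$ is continuous, and $d\ge1$ is an integer. We write $\mathcal C(X,\mathbb R^m)$ for the continuous maps $f=(f^{[1]},\dots,f^{[m]})$, with norm $\|f\|=\max_i\max_{x\in X}|f^{[i]}(x)|$. The polynomial maps of total degree at most $d$ form the subspace $\mathcal P_{\le d}(X,\mathbb R^m)$. We omit $\mathbb R^m$ when $m=1$, and use the usual multi-index notation $x^\alpha$, $|\alpha|$, $\partial^\alpha$.

For $g\in\mathcal C(\mathbb R)$, $w\in\mathbb R^n$, $b\in\mathbb R$ and $t>0$, put
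$$g_{w,b}(x):=g(w\cdot x+b),\qquad \Delta_tg(y):=g(y+t)-g(y).$$
A *network with $N$ hidden units* is a map
$$\rho=c_0+\sum_{j=1}^Nc_j\,\sigma_{w_j,b_j},\qquad c_0,\dots,c_N\in\mathbb R^m.$$
Its non-bias weights are $w_1,\dots,w_N$ in the first layer and $c_1,\dots,c_N$ in the last layer. Let $E_N(f)$ be the infimum of $\|f-\rho\|$ over all such networks.

### 2.2 Arguments involving closed subspaces

By uniform continuity on bounded sets, $(w,b)\mapsto g_{w,b}$ is a continuous map into $\mathcal C(X)$.

Closed subspaces $V\subseteq\mathcal C(X)$ are *stable under integration*. That is, if $z\mapsto u_z\in V$ is continuous on a compact subset $K$ of a Euclidean space, and $\nu$ is a finite signed Borel measure on $K$, then $\int_Ku_z\,d\nu(z)\in V$. Indeed, partitioning $K$ into finitely many Borel sets $K_i$ of small diameter exhibits the integral as a uniform limit of Riemann sums $\sum_i\nu(K_i)u_{z_i}$.

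We also use the Hahn–Banach and Riesz theorems in the following form. If $u\in\mathcal C(X)\setminus V$, then there is a finite signed Borel measure $\mu$ on $X$ that annihilates $V$ and satisfies $\int u\,d\mu\ne0$.

### 2.3 Background on approximation theory

By the Weierstrass theorem, polynomials are dense in $\mathcal C(X)$. The next fact goes back to Fréchet (1909).

**Lemma 2.1.** *Let $g\in\mathcal C(\mathbb R)$ and $k\ge1$. Then $\Delta_t^kg=0$ for all $t>0$ if and only if $g\in\mathcal P_{\le k-1}(\mathbb R)$.*

*Proof.* The operator $\Delta_t$ lowers degrees, which gives one direction. Conversely, let $p_t\in\mathcal P_{\le k-1}(\mathbb R)$ interpolate $g$ at $0,t,\dots,(k-1)t$. The recurrence $\Delta_t^k(g-p_t)=0$ gives $g=p_t$ on $t\mathbb Z$. The polynomials $p_1,p_{1/2},p_{1/3},\dots$ agree on $\mathbb Z$, so they coincide. Thus $g=p_1$ on $\mathbb Q$, and hence on $\mathbb R$. ∎

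The following theorem is needed only for Corollary 4.2.

**Theorem 2.2** (Jackson's theorem on a ball; Newman and Shapiro, 1964). *There is a constant $C_n$ with the following property. If $g$ is continuous on a closed ball of radius $R$ in $\mathbb R^n$, with modulus of continuity $\omega_g$, then for every $d\ge1$ some polynomial of total degree at most $d$ is within $C_n\omega_g(R/d)$ of $g$ on that ball.*

## 3 Main Results

**Theorem 3.1.** *Let $U\subseteq\mathbb R^n$ be non-empty and open, and let $V$ be the closed linear span in $\mathcal C(X)$ of $\{\sigma_{w,b}:w\in U,\ b\in\mathbb R\}$. If $\sigma\notin\mathcal P_{\le d-1}(\mathbb R)$, then $\mathcal P_{\le d}(X)\subseteq V$. If $\sigma$ is not a polynomial, then $V=\mathcal C(X)$.*

**Theorem 3.2.** *Let $w_1,w_2,\dots$ be any sequence in $\mathbb R^n$ whose closure has non-empty interior. Let $\mathcal F=\mathcal P_{\le d}(X)$ with $\sigma\notin\mathcal P_{\le d-1}(\mathbb R)$, or let $\mathcal F=\mathcal C(X)$ with $\sigma$ non-polynomial. For all $f\in\mathcal F^m$ and $\varepsilon,\delta>0$, there are an integer $N$, biases $b_j$, and vectors $c_j$ with $\|c_j\|_\infty<\delta$, such that*
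$$\Big\|f-\sum_{j=1}^Nc_j\,\sigma_{w_j,b_j}\Big\|<\varepsilon.$$
*A single $N$ serves all $m$ and all $f$ whose coordinates lie in a given compact subset of $\mathcal F$.*

**Theorem 3.3.** *Let $N=\binom{n+d}{d}-1$, and suppose that one of the following holds.*

- **(a)** *For some $y_0\in\mathbb R$ and some polynomial $P$ of degree exactly $d$, we have $\sigma(y_0+y)=P(y)+o(y^d)$ as $y\to0^+$.*
- **(b)** *The ratio $\sigma(y)/y^d$ has a finite non-zero limit as $y\to+\infty$.*

*Then every $f\in\mathcal P_{\le d}(X,\mathbb R^m)$ is a uniform limit of networks with $N$ hidden units. In case (b), given any $\delta,\lambda>0$, these networks can be chosen with $\|c_j\|_\infty<\delta$ and $\|w_j\|_2>\lambda$ for $1\le j\le N$.*

The next proposition shows why the statements of [C] have to be changed.

**Proposition 3.4.** *Let $N\ge1$. In parts 1–3, let $X=[0,1]$ and $f(x)=x^2$.*

1. *If $\sigma$ is the ReLU, then $E_N(f)\ge\frac1{8(N+1)^2}$.*
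2. *If $\sigma=\cos$, every network with $N$ hidden units and $|c_1|,\dots,|c_N|<\frac1{4N}$ has error at least $\frac14$.*
3. *If $\sigma=\cos$ and $\lambda>0$, then $f$ is not a uniform limit of networks with $N$ hidden units and all $|w_j|>\lambda$.*
4. *If $\sigma$ is the ReLU, some $f\in\mathcal C([0,1])$ satisfies $E_N(f)\ge1/\log(N+4)$ for all $N$.*
5. *For any $\sigma$ and $X$, if $1,f^{[1]},\dots,f^{[m]}$ are linearly independent in $\mathcal C(X)$ and $N<m$, then $E_N(f)>0$.*
6. *Let $\sigma$ be the ReLU, $X=[0,1]^2$ and $f(x)=x_2^2$. Every network with $N$ hidden units whose weights $w_j=(w_{j,1},w_{j,2})$ all satisfy $N|w_{j,2}|<|w_{j,1}|$ has error at least $\frac18$.*

## 4 Discussion

**What fails.** Parts 1–3 of Proposition 3.4 refute the count in [C, Thm. 3.1], its assertion (i), and its assertion (ii), respectively. Part 4 refutes the bound $\mathcal O(\varepsilon^{-n})$ in [C, Thms. 3.2 and 3.3]. Part 1 is the familiar piece-counting bound (Yarotsky, 2017), which is in fact quoted in the introduction of [C]. Part 4 is an instance of the arbitrarily slow convergence studied by Almira et al. (2018).

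In [C, Thm. 3.2] there is also an explicit count $\binom{n+d_\varepsilon}{d_\varepsilon}$. Here $d_\varepsilon$ is the least $d\ge2$ with $\omega_{f^{[i]}}(D/2d)<\varepsilon/6$ for all $i$, and $D$ is the diameter of $X$. Take $X=\{0,1,\dots,5\}$ and $f(x)=(x,x^2,\dots,x^5)$. Then $\omega_{f^{[i]}}(5/6)=0$, so the count is at most $4$ for every $\varepsilon$. Part 5 rules this out for every $\sigma$.

Finally, [C, Thm. 3.3] samples weights "uniformly" from $\{w:\|w\|_2>\lambda\}$, a set of infinite volume. Under independent sampling from any positive density on that set, the event in part 6 has positive probability. So no number of units fixed in advance succeeds with probability $1$.

The proofs in [C] break in several places. Inequality (7) there controls all barycentric coordinates by the largest height of a simplex, where the smallest height is needed. The proof also perturbs $\sigma$, although the permissible perturbation depends on weights chosen afterwards. The passage to continuous $f$ assumes $\omega_f(s)=\mathcal O(s)$, and applies Jackson's theorem for intervals to arbitrary compact sets.

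**What survives.** In Theorem 3.2, take a sequence dense in $(\lambda,\infty)^n$. This gives (i) and (ii) simultaneously, for *every* $\lambda>0$, with the number of units left free. Alternatively, sample the $w_j$ independently from any distribution whose support has non-empty interior. Almost surely the sequence enters every open rational ball that meets the support, so the theorem applies, with $N$ depending on the sample. In this sense, all three consequences listed in the abstract of [C] are true.

Under hypothesis (b), Theorem 3.3 gives every conclusion of [C, Thm. 3.1] with one unit fewer. Hypothesis (a) holds, by Taylor's theorem, whenever $\sigma$ is $C^d$ near a point where $\sigma^{(d)}\ne0$. Since $\cos$ satisfies (a), neither (i) nor (ii) can be added in that case. If $X$ has non-empty interior, the count is optimal: apply Proposition 3.4(5) to the map listing all non-constant monomials of degree at most $d$.

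Theorem 3.3 has two further consequences. The first keeps the original hypothesis on $\sigma$.

**Corollary 4.1.** *If $\sigma\notin\mathcal P_{\le d-1}(\mathbb R)$, then every $f\in\mathcal P_{\le d}(X,\mathbb R^m)$ is a uniform limit of networks each having at most $\binom{n+d}{d}-1$ distinct vectors $w_j$.*

**Corollary 4.2.** *Suppose the restriction of $\sigma$ to some open interval is $C^\infty$ and non-polynomial. Suppose $|f^{[i]}(x)-f^{[i]}(z)|\le\omega(\|x-z\|_2)$ for all $i$ and all $x,z\in X$, where $\omega$ is continuous, non-decreasing and subadditive, with $\omega(0)=0$. If $X$ has diameter $D$, then*
$$E_{\binom{n+d}{d}-1}(f)\le C_n\,\omega(D/d)\qquad(d\ge1).$$
*In particular, $\mathcal O(\varepsilon^{-n})$ hidden units suffice for Lipschitz $f$, independently of $m$.*

**Earlier proofs.** Smoothing in the bias and differentiating in the weight is the idea of Leshno et al. (1993); see also Pinkus (1999, §3). Those accounts use a reduction to one variable, smooth test functions, and a Baire category argument or a lemma resting on one. Our Lemma 5.1 is a streamlined form of the same idea. It needs only the fundamental theorem of calculus and the mean value theorem.

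The larger saving concerns weights bounded away from the origin. Weights near the origin were treated by Hornik (1993), but (ii) forbids differentiating at $w=0$. For arbitrary continuous $\sigma$, the closest earlier result we know is in Pinkus (1999, §3). It allows, in one variable, any set of weights with a finite limit point, and it relies on Schwartz's (1947) theory of mean-periodic functions. For open sets of weights, we replace that theory by a second use of Lemma 5.1. The use of an annihilating measure follows Cybenko (1989).

Counts of order $\binom{n+d}{d}$ for smooth $\sigma$ are known, as is the rate in Corollary 4.2; see Mhaskar (1996) and Attali and Pagès (1997). Theorem 3.3 is a variant of their method under a one-sided, one-point hypothesis. Sending the weights to infinity, as in case (b), is the idea of [C]. Selecting a suitable subnetwork from a long random list of units, as in Theorem 3.2, is also a known device; see Williams et al. (2024) and Darges (2026).

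## 5 A Finite-Difference Approach for Proving UAP

The following lemma turns differences of the activation function into polynomial factors.

**Lemma 5.1.** *Let $V\subseteq\mathcal C(X)$ be a closed subspace, let $U\subseteq\mathbb R^n$ be open, and let $g\in\mathcal C(\mathbb R)$ satisfy $g_{w,b}\in V$ for all $w\in U$ and $b\in\mathbb R$. Then*
$$x^\alpha\,(\Delta_t^kg)_{w,b}\in V\qquad\text{whenever } |\alpha|\le k,\ w\in U,\ b\in\mathbb R,\ t>0.$$

*Proof.* Call a pair $(q,\varphi)\in\mathcal C(X)\times\mathcal C(\mathbb R)$ *good* if $q\,\varphi_{w,b}\in V$ for all $w\in U$ and $b\in\mathbb R$. Suppose $(q,\varphi)$ is good. Clearly $(q,\Delta_t\varphi)$ is good.

By stability under integration, $(q,\Phi)$ is also good, where $\Phi(y):=\int_0^t\varphi(y+s)\,ds$. The derivative $\Phi'=\Delta_t\varphi$ is continuous. If $e_i$ is the $i$-th unit vector, the mean value theorem therefore gives
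$$q\,\frac{\Phi_{w+he_i,b}-\Phi_{w,b}}{h}\longrightarrow x_i\,q\,(\Delta_t\varphi)_{w,b}\qquad(h\to0),$$
uniformly on $X$. As $U$ is open and $V$ is closed, $(x_iq,\Delta_t\varphi)$ is good.

Starting from $(1,g)$, apply this step $|\alpha|$ times and the first step $k-|\alpha|$ times. ∎

As a warm-up, this already proves the classical universal approximation theorem. Let $V$ be as in Theorem 3.1, with $0\in U$ and $\sigma$ non-polynomial. Taking $w=0$ gives $\Delta_t^k\sigma(b)\,x^\alpha\in V$ for $|\alpha|\le k$. By Lemma 2.1, the scalar $\Delta_t^k\sigma(b)$ is non-zero for some $t$ and $b$. So $V$ contains every monomial, and $V=\mathcal C(X)$.

**Outline of strategy for general $U$.** When $w\ne0$, the factor $(\Delta_t^k\sigma)_{w,b}$ need not be constant, and its order $k$ grows with the degree of the monomial. We show that if $V$ misses a monomial of degree at most $d$, then the single order $k=d$ works for all monomials. This forces $\Delta_t^d\sigma=0$.

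**Proof of Theorem 3.1.** Suppose $x^\gamma\notin V$ for some $|\gamma|\le d$. We shall show that $\sigma\in\mathcal P_{\le d-1}(\mathbb R)$. Choose a non-zero finite signed measure $\mu$ on $X$ that annihilates $V$, and fix $w\in U$. Given a polynomial $p$, define $F\in\mathcal C(\mathbb R)$ by $F(b):=\int p\,\sigma_{w,b}\,d\mu$. Then
$$\Delta_t^kF(b)=\int p\,(\Delta_t^k\sigma)_{w,b}\,d\mu.\tag{1}$$
By Lemma 5.1, the right-hand side vanishes when $k>\deg p$. So $F$ is a polynomial, by Lemma 2.1.

Next, stability under integration gives
$$F_{v,b}=\int_Xp(z)\,\sigma_{v,\,b+w\cdot z}\,d\mu(z)\in V\qquad(v\in U,\ b\in\mathbb R).$$
Thus Lemma 5.1 also applies to $g=F$. If $F$ had degree $k\ge d$, then $\Delta_1^kF$ would be a non-zero constant, and the lemma would give $x^\gamma\in V$. Hence $F\in\mathcal P_{\le d-1}(\mathbb R)$.

It follows that (1) vanishes for $k=d$ and *every* polynomial $p$. By the Weierstrass theorem, the measure $(\Delta_t^d\sigma)_{w,b}\,\mu$ is zero. Fix $x_0$ in the support of $|\mu|$. By continuity, $\Delta_t^d\sigma(w\cdot x_0+b)=0$ for all $b\in\mathbb R$ and $t>0$. Lemma 2.1 now gives $\sigma\in\mathcal P_{\le d-1}(\mathbb R)$.

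This proves the first assertion. The second follows from it by the Weierstrass theorem. ∎

**Proof of Theorem 3.2.** Let $U$ be an open ball contained in the closure of the sequence. Apply Theorem 3.1 to each coordinate of $f$ and pool the units. This gives a finite sum of terms $a\,\sigma_{u,b}$, with $a\in\mathbb R^m$ and $u\in U$, at distance less than $\varepsilon$ from $f$. Split each term into $M$ equal terms, with $M$ so large that every coefficient satisfies $\|a/M\|_\infty<\delta$.

Every neighborhood of a point of $U$ contains infinitely many $w_j$. We can therefore replace the vectors $u$ in the resulting terms by nearby vectors $w_j$ with distinct indices, keeping the error below $\varepsilon$. Let $N$ be the largest index used, and put $c_j=0$ and $b_j=0$ at the unused indices.

For the last assertion, apply this result with accuracy $\varepsilon/2$ to the map whose coordinates list a finite $\varepsilon/2$-net of the compact set. Each coordinate of $f$ then uses the last-layer weights of a nearest member of the net. ∎

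**Proof of Theorem 3.3.** In case (b), put $y_0=0$ and $P(y)=ay^d$, where $a$ is the given limit. Let $h\to0^+$ in case (a), and let $h\to+\infty$ in case (b).

Choose an open ball $B$ about the origin such that $|v\cdot x|\le\frac12$ for all $v\in B$ and $x\in X$. No non-zero polynomial vanishes on $B$, so evaluations at points of $B$ span the dual of $\mathcal P_{\le d}(\mathbb R^n)$, which has dimension $N+1$. Extend evaluation at $v_0=0$ to a basis of evaluations at $v_0,\dots,v_N\in B$. For each $|\alpha|\le d$ there are then constants $a_{\alpha,j}$ with
$$\sum_{j=0}^Na_{\alpha,j}\,Q(v_j)=\partial^\alpha Q(0)\qquad\text{for all }Q\in\mathcal P_{\le d}(\mathbb R^n).$$
Apply this to $Q(v)=P(h+h\,v\cdot x)$, and write $k=|\alpha|$. Since $h+h\,v_j\cdot x\in[h/2,3h/2]$, the hypothesis on $\sigma$ gives
$$\sum_{j=0}^Na_{\alpha,j}\,\sigma(y_0+h+h\,v_j\cdot x)=h^kP^{(k)}(h)\,x^\alpha+o(h^d),\tag{2}$$
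uniformly on $X$.

The polynomial $h^kP^{(k)}(h)$ has degree exactly $d$. Its absolute value is therefore at least a positive constant times $h^d$, both for small and for large $h>0$. Dividing (2) by it, we obtain networks converging uniformly to $x^\alpha$.

The term $j=0$ is constant and serves as the output bias. The other $N$ hidden units are the same for all $\alpha$, so linear combinations approximate all coordinates of $f$ at once. In case (b), the last-layer weights are $\mathcal O(h^{-d})$, while $\|hv_j\|_2\to\infty$ for $j\ge1$. ∎

**Proof of Corollary 4.1.** By Lemma 2.1, there is $t>0$ with $\Delta_t^d\sigma\not\equiv0$. The function
$$g(y):=\int_{[0,t]^d}\sigma(y+s_1+\dots+s_d)\,ds$$
is $C^d$ with $g^{(d)}=\Delta_t^d\sigma$, so it satisfies (a). Apply Theorem 3.3 with activation function $g$. Then replace each unit $g_{w,b}$ by a sufficiently accurate Riemann sum of units $\sigma_{w,b'}$, all having the same $w$. ∎

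**Proof of Corollary 4.2.** No derivative of $\sigma$ vanishes identically on the given interval, so (a) holds for every $d$. McShane's (1934) formula
$$x\mapsto\min_{z\in X}\big(f^{[i]}(z)+\omega(\|x-z\|_2)\big)$$
extends $f^{[i]}$ to $\mathbb R^n$. The extension has modulus of continuity at most $\omega$, because $\omega$ is non-decreasing and subadditive. Apply Theorem 2.2 on a ball of radius $D$ containing $X$, and then apply Theorem 3.3 to the resulting polynomial map. ∎

## 6 Conclusion and Further Remarks

The main theorem of [C] combines an arbitrary continuous activation function, a number of units independent of the accuracy, and restricted weights. The first and third features are compatible, by Theorem 3.2. The second needs a further hypothesis on $\sigma$, such as those of Theorem 3.3.

One consequence stated in [C] is neither proved nor refuted here in full generality, namely its Corollary 4.1 on Lipschitz and Hölder targets. Our Corollary 4.2 gives the stated orders of growth when $\sigma$ is smooth and non-polynomial on some interval. Do $\mathcal O(\varepsilon^{-n})$ hidden units suffice for Lipschitz targets for *every* continuous non-polynomial $\sigma$?

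## Appendix A: Proof of Proposition 3.4

Suppose $\rho$ is affine on an interval of length $\ell$. The second difference of $x^2-\rho(x)$ at the endpoints and midpoint equals $\ell^2/2$, and is at most four times the maximum error. Hence, on that interval,
$$\max|x^2-\rho(x)|\ge\ell^2/8.\tag{3}$$

**Part 1.** A univariate ReLU network with $N$ hidden units has at most $N$ breakpoints. It is therefore affine on a subinterval of $[0,1]$ of length at least $1/(N+1)$. Apply (3).

**Part 2.** We have $|\rho(1)-\rho(0)|\le2\sum_{j=1}^N|c_j|<\frac12$, whereas $f(1)-f(0)=1$.

**Part 3.** Write $\partial=d/dx$. Every network with $\sigma=\cos$ and non-zero $w_j$ satisfies
$$\partial\prod_{j=1}^N\big(1+w_j^{-2}\partial^2\big)\rho=0.$$
Suppose a sequence of such networks, with all $|w_j|>\lambda$, converges uniformly to $x^2$. Along a subsequence, each $w_j^{-2}$ converges to some $s_j\in[0,\lambda^{-2}]$. Passing to the limit in the sense of distributions on $(0,1)$ gives $\partial\prod_j(1+s_j\partial^2)\,x^2=0$. But the left-hand side equals $2x$, a contradiction.

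**Part 4.** Set $f(0)=0$ and $f(1/k)=(-1)^k/\log(k+1)$ for $k\ge1$, and interpolate linearly. This $f$ is continuous. If $\|f-\rho\|<1/\log(N+4)$, then $\rho$ alternates strictly in sign at $1,\frac12,\dots,\frac1{N+3}$. It therefore has slopes of alternating signs at points of the $N+2$ intervening intervals. This is impossible with at most $N+1$ affine pieces.

**Part 5.** Linear independence of finitely many vectors in a normed space is preserved under small perturbations. So $1,\rho^{[1]},\dots,\rho^{[m]}$ are linearly independent whenever $\|f-\rho\|$ is small enough. These functions lie in the span of $1$ and the $N$ hidden units, which forces $N\ge m$.

**Part 6.** On the line $w_j\cdot x+b_j=0$, as $x_2$ ranges over $[0,1]$, the coordinate $x_1$ ranges over an interval of length less than $1/N$. These $N$ intervals cannot cover $[0,1]$. Hence some segment $\{s\}\times[0,1]\subseteq X$ meets none of the lines. The network is affine on this segment, and (3) applies with $\ell=1$. ∎
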